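# The Randomness Needed to Model Random Linear Coding Networks as Subspace Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much randomness a basis selector needs if the capacity of a noncoherent random linear coding network (RLCN), seen as a subspace channel, is to be determined by the rank distribution of the transfer matrix. The source sends $h$ packets of $T>h$ symbols over $\mathbb F_q$, and the $h\times h$ transfer matrix may have any distribution. The uniform selector consumes about $h^2\ln q$ nats per channel use. We show that $\min\{\ln T,h\ln q\}+O(\ln h)$ nats suffice to keep the capacity within two bits of the known formula. As $h\to\infty$, any fixed tolerance requires $(1-o(1))\min\{\ln T,h\ln q\}$ nats, uniformly in $q$ and $T$. For fixed $q,h$ and $T\to\infty$, every deterministic selector misses the formula by $\lfloor h^2/4\rfloor\ln q+O(1)$ nats for some transfer matrix. When $h\to\infty$ and $\ln T=o(h\ln q)$, we also determine, up to $o(1)$, the smallest worst-case error attainable with $o(h\ln q)$ nats.

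## I. Introduction

In subspace coding, proposed by Koetter and Kschischang [1], the source chooses a subspace and injects one of its bases into the network. When the transfer matrix loses rank, the received subspace depends on that basis. Uchôa-Filho and Nóbrega [2] removed this dependence with a *random basis selector*, which draws the basis uniformly. The network then becomes a symmetric discrete memoryless channel (DMC), whose capacity depends only on the rank distribution of the transfer matrix.

Later works have clarified the role of this randomization. Nóbrega *et al.* [3] showed that transfer matrices which are uniform given their rank are the worst ones. Siavoshani *et al.* [4] reached the same capacity through an arbitrarily varying channel. Yang *et al.* [5] considered general selectors, under the name of subspace degradations, and sought the best one for a given transfer matrix distribution. To our knowledge, the amount of randomness behind the formula of [2] has not been studied.

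Reproducing the channel of [2] exactly is expensive. Each half-dimensional subspace must be sent to a uniformly random one, which takes at least $\lfloor h^2/4\rfloor\ln q$ nats. Sets of matrices with such transitivity properties are studied in [6].

In this paper, we ask only that the *capacity formula* remain valid, within a constant, for every transfer matrix distribution. The formula is a lower bound under any selector, so the question is how much randomness makes it an upper bound as well. For large $h$, the answer is $\min\{\ln T,h\ln q\}$ nats, up to a factor $1-o(1)$ below and a term $O(\ln h)$ above. The requirement grows with the packet length and then saturates at the size of a single coding vector.

Our selector is built on lossless rank extractors, which are families of linear maps of which many are injective on any given subspace [7]–[9]. Their size must grow with $T$, so the saturation needs a second mechanism. We run the extractor on a bounded number of coordinates. The subspaces on which it fails are so atypical that a random field multiplication makes them useless for communication.

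The converse is harder, because a selector may depend on the subspace in an arbitrary, nonlinear way. For long packets, we construct a good input from a chain of subspaces. The tools are the energy increment method [10], conditioning on a few samples [11], and Chang's lemma [12] with its entropic proof [13]. For short packets, we show that a selector with little randomness and nearly the right capacity is essentially a rank extractor. That proof borrows a conditioning argument from low-degree testing [14] and a classical five-subspace construction [15].

Section II sets up the model and recalls the facts we use. Section III contains the results and their proofs, and Section IV closes with some comments.

## II. Preliminaries and Notation

Boldface marks random quantities. Logarithms are natural, $\mathbb F=\mathbb F_q$, and $2\le h<T$. We write $\langle X\rangle$ for the row space of $X$ and $\mathcal P(U,k)$ for the set of $k$-dimensional subspaces of $U$. The Gaussian coefficients satisfy $q^{k(n-k)}\le\binom nk_q<4q^{k(n-k)}$.

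A given surjective linear map $\mathbb F^T\to\mathbb F^h$ is injective on a fraction

$$\theta(T,h)=\frac{q^{h(T-h)}}{\binom Th_q}=\prod_{j=1}^h\frac{1-q^{-j}}{1-q^{-(T-h+j)}}$$

of $\mathcal P(\mathbb F^T,h)$. This fraction decreases with $T$, exceeds $0.288$, and is at least $1-1/(q-1)$. We put

$$\theta=\theta(T,h),\qquad \mu=\min\{\ln T,\;h\ln q\}.$$

### A. Basis Selectors

A *selector* $\sigma$ assigns to each $U\in\mathcal P(\mathbb F^T,h)$ a random $h\times T$ matrix $\mathbf X$ with $\langle\mathbf X\rangle=U$. The sink observes $\langle\mathbf G\mathbf X\rangle$, where the $h\times h$ transfer matrix $\mathbf G$ is independent of the input and of the selector. Both are drawn afresh at each use. Let $C_\sigma(\mathbf G)$ be the capacity of this DMC.

For the uniform selector, [2] gives the capacity

$$C(\mathbf G)=\mathbb E\,C_{\operatorname{rank}\mathbf G},\qquad C_k=\ln\frac{\binom Tk_q}{\binom hk_q}=\ln\frac{\binom Th_q}{\binom{T-k}{h-k}_q}.\tag{1}$$

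*Definition 1:* The *cost* and the *excess* of a selector are

$$s(\sigma)=\max_U H(\mathbf X\mid \mathbf U=U),\qquad \Delta(\sigma)=\sup_{\mathbf G}\,[C_\sigma(\mathbf G)-C(\mathbf G)],$$

where the supremum is over all distributions of $\mathbf G$. We write $\Lambda=s(\sigma)+\Delta(\sigma)$.

For a fixed $G$ with row space $R\subseteq\mathbb F^h$, the output is $R\mathbf X=\{x\mathbf X:x\in R\}$, and we denote the capacity by $C_\sigma(R)$. A basis $X$ of $U$ is the same as an isomorphism $\lambda:U\to\mathbb F^h$, given by $\lambda(xX)=x$. We call $\lambda V$ the *label* of $V\subseteq U$. The output is thus the subspace of $U$ whose label is $R$.

### B. Standard Facts

The capacity of a DMC $W$ is convex in $W$ and equals [16]

$$\min_Q\max_U D\big(W(\cdot|U)\,\|\,Q\big).\tag{2}$$

If $D(P\|Q)\le d$, then for all $t>0$ and all functions $f$,

$$P[\ln(P/Q)>t]\le (d+1)/t,\qquad \mathbb E_Pf\le d+\ln\mathbb E_Qe^f.\tag{3}$$

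The first inequality also holds for conditional divergences. Distances between distributions are in total variation. Two distributions on $n$ points within distance $\tau\le1/2$ have entropies within $\tau\ln n+H_2(\tau)$, where $H_2$ is the binary entropy function.

*Theorem 1 ([17], [18, Ch. 2]):* If a map $f$ between finite abelian groups violates $f(y+y')=f(y)+f(y')$ on a fraction $\delta<1/6$ of the pairs, then it differs from some homomorphism on a fraction at most $2\delta$ of its domain.

*Theorem 2 (Multidimensional density Hales–Jewett theorem [19], [20]):* Fix a finite alphabet, an integer $r$, and $\delta>0$. For large $n$, every set of words of length $n$ with density at least $\delta$ contains an $r$-dimensional combinatorial subspace. This is the set of words obtained by filling each of $r$ disjoint nonempty sets of positions with an arbitrary repeated letter, the other positions being fixed.

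## III. The Cost of a Topology-Independent Capacity

Two examples show what is at stake.

*Example 1:* Let $q=h=2$ and $T=3$, and send the reduced row echelon basis. If $R=\langle(0,1)\rangle$, the output is spanned by one of $010,011,001$, and the capacity is $\ln3$. If $R=\langle(1,0)\rangle$, it is spanned by one of $100,101,110,010$, and the capacity is $\ln4$. Both transfer matrices have rank one, and (1) predicts $\ln(7/3)$.

*Example 2:* Now multiply that basis by a uniformly random power of $\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$. This matrix permutes the three one-dimensional subspaces of $\mathbb F_2^2$ cyclically. The excess becomes zero, although only three of the six bases are used.

### A. Reduction to Labelings

*Lemma 1:* For every selector, $C_\sigma(\mathbf G)\ge C(\mathbf G)$, and $\Delta(\sigma)=\max_R[C_\sigma(R)-C_{\dim R}]$.

*Proof:* Use the uniform input. The output has dimension $\operatorname{rank}\mathbf G$, and an output of dimension $k$ lies in $\binom{T-k}{h-k}_q$ inputs. The first claim follows from (1). The second follows from the convexity of capacity. ∎

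*Lemma 2:* Let $1\le k\le h<T'\le T$. There are isomorphisms $\lambda_U:U\to\mathbb F^h$, for $U\in\mathcal P(\mathbb F^{T'},h)$, and weights $w(V,R)\ge0$ on $\mathcal P(\mathbb F^{T'},k)\times\mathcal P(\mathbb F^h,k)$, with two properties. First, $\bar w(V)=\sum_Rw(V,R)$ has average at most one. Second, for every $U$, and $\mathbf V$ uniform in $\mathcal P(U,k)$,

$$\mathbb E\ln\frac1{w(\mathbf V,\lambda_U\mathbf V)}\le\Lambda.\tag{4}$$

Consequently, for every distribution of $\mathbf U$,

$$H(\mathbf V,\lambda_{\mathbf U}\mathbf V)\le\Lambda+\ln\tbinom{T'}k_q.\tag{5}$$

*Proof:* First let $T'=T$. Let $Q_R$ attain (2) for $R$, and put $w(V,R)=e^{C_k}Q_R(V)$. Then $\bar w$ has average one. For every $U$ and $R$,

$$\mathbb E\ln\frac1{Q_R(R\mathbf X)}\le C_k+\Delta(\sigma)+H(R\mathbf X)\le C_k+\Lambda.$$

Average over $R$, and fix for each $U$ a realization of $\mathbf X$ that does no worse than the mean. This gives (4).

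For $T'<T$, restrict everything to a $T'$-dimensional subspace on which the average of $\bar w$ is at most one. Finally, $w/\binom{T'}k_q$ has total mass at most one, so (5) is Gibbs' inequality. ∎

### B. Deterministic Selectors

*Theorem 3:* Every selector has excess at most $\lfloor h^2/4\rfloor\ln q+\ln4$. For fixed $q,h$ and $T\to\infty$, every deterministic selector has excess at least $\lfloor h^2/4\rfloor\ln q-o(1)$.

*Proof:* The first claim follows from $C_\sigma(R)\le\ln\binom Tk_q$, where $k=\dim R$.

For the second, let $k=\lfloor h/2\rfloor$. Let $\mathcal L(V)$ be the set of labels that $V\in\mathcal P(\mathbb F^T,k)$ receives from the inputs containing it. The channel is deterministic, so $C_\sigma(R)=\ln|\{V:R\in\mathcal L(V)\}|$.

Suppose that a fraction $\delta$ of the $V$'s have $|\mathcal L(V)|<q^{k(h-k)}$. Then a fraction $\delta'=\delta2^{-\binom hk_q}$ share one such list $\mathcal L$. By averaging over the bases of $\mathbb F^T$, we may choose coordinates in which $\langle[I\mid M]\rangle$ has list $\mathcal L$ for a fraction at least $\delta'$ of the $k\times(T-k)$ matrices $M$.

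Read $M$ as a word over the alphabet $\mathbb F^k$. For large $T$, Theorem 2 gives a matrix $M_0$ and a matrix $Z$ with $h-k$ independent rows such that all the matrices $M_0+BZ$, $B\in\mathbb F^{k\times(h-k)}$, have list $\mathcal L$. The corresponding $q^{k(h-k)}$ subspaces lie in one input, spanned by the rows of $[I\mid M_0]$ and $[0\mid Z]$. They have distinct labels in it, which contradicts the size of $\mathcal L$.

Hence $\sum_V|\mathcal L(V)|\ge(1-o(1))q^{k(h-k)}\binom Tk_q$. Averaging over $R$ gives some $R$ with $C_\sigma(R)\ge C_k+k(h-k)\ln q-o(1)$. ∎

### C. An Economical Selector

The next lemma is the usual existence argument for rank extractors; compare [8, App. A].

*Lemma 3:* Let $t>h$, $0<\epsilon\le1/10$, and $L=\lceil2ht/\epsilon^2\rceil$. There are $L$ surjective linear maps $\mathbb F^t\to\mathbb F^h$ such that at least $(\theta(t,h)-\epsilon)L$ of them are injective on each member of $\mathcal P(\mathbb F^t,h)$.

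*Proof:* Choose the maps independently and uniformly. On a given subspace, each fails with probability $p=1-\theta(t,h)\le1/(q-1)$. Put $a=\epsilon\ln q$. Since $\sqrt q\ln q\le q-1$, we have $p(e^a-1-a)\le pa^2e^a/2\le a\epsilon/2$. By Chernoff's bound, more than $(p+\epsilon)L$ maps fail with probability at most $e^{-a\epsilon L/2}\le q^{-ht}$. There are fewer than $q^{ht}$ subspaces. ∎

*Theorem 4:* For all $q$, $T>h$, and $0<\epsilon\le1/10$, there is a selector with

$$s(\sigma)\le\mu+O(\ln(h/\epsilon)),\qquad \Delta(\sigma)\le\ln\frac1{(1-\epsilon)^2(\theta-\epsilon)},$$

where the implied constant is absolute. For $\epsilon=0.02$, the excess is below $\ln4$.

*Proof:* Fix $R$ of dimension $k\ge1$. We use the following rule. Given a list of surjections $\pi_i:\mathbb F^T\to\mathbb F^h$, of which a fraction at least $\beta$ are injective on $U$, choose one of those uniformly and set $\lambda=\pi_i|_U$.

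Let $Q_R$ be the distribution obtained by choosing $i$ uniformly in the whole list, and then $V$ uniformly among the $q^{k(T-h)}$ subspaces of dimension $k$ with $\pi_iV=R$. Data processing applied to $(i,V)$ shows that the output distribution has divergence from $Q_R$ at most

$$\ln(1/\beta)+k(T-h)\ln q\le\ln(1/\beta)+C_k.\tag{6}$$

Let $J=\lceil h^2q^h/\epsilon^2\rceil$ and $t=h+\lceil\log_qJ\rceil$. If $T<Jt$, then $\ln T\le\mu+O(\ln(h/\epsilon))$. Apply the rule to the maps that Lemma 3 gives on $\mathbb F^T$, and use (2) and (6).

If $T\ge Jt$, then $\mu=h\ln q$. Mark $J$ disjoint blocks of $t$ coordinates. Let $n(V)$ be the number of blocks whose coordinate projection is not injective on $V$. There are two kinds of input.

*Inputs with $n(U)\le\epsilon J$.* Compose the $J$ projections with the $L$ maps of Lemma 3, and apply the rule to this list. Here $\beta=(1-\epsilon)(\theta-\epsilon)$, since $\theta(t,h)\ge\theta$.

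*Inputs with $n(U)>\epsilon J$.* Fix a basis $X_0$ and send $\mathbf X=\mathbf AX_0$. The matrix $\mathbf A$ represents multiplication by a uniform nonzero element of $\mathbb F_{q^h}$. Each nonzero vector of $U$ lies in $R\mathbf X$ with probability $(q^k-1)/(q^h-1)\ge q^{-h}$. More than $\epsilon J$ blocks annihilate some such vector, so

$$\mathbb E\,n(R\mathbf X)\ge\epsilon Jq^{-h}\ge h^2/\epsilon.$$

In a uniform $k\times T$ matrix, the blocks are independent, and each is rank-deficient with probability at most $q^{k-t}/(q-1)\le1/((q-1)J)$. Conditioning on rank $k$, which has probability above $1/4$, shows that $q^{n(V)}$ has average at most $4(1+1/J)^J<11$ on $\mathcal P(\mathbb F^T,k)$. Let $Q'(V)$ be the distribution proportional to $q^{n(V)}$. Then

$$\mathbb E\ln\frac1{\epsilon Q'(R\mathbf X)}\le C_k+\ln\frac{11\binom hk_q}\epsilon-\frac{h^2}\epsilon\ln q\le C_k.$$

Using $(1-\epsilon)Q_R+\epsilon Q'$ in (2) gives the bound on the excess. Each input uses at most $JL$ bases, and $\ln(JL)=h\ln q+O(\ln(h/\epsilon))$. ∎

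### D. A Converse for Long Packets

From now on $h$ is large, and all asymptotic estimates are uniform in $q$ and $T$.

*Theorem 5:* For each $0<\epsilon\le1/10$ there is an $h_0$ such that, for $h\ge h_0$ and all $q$ and $T>h$, every selector satisfies

$$s(\sigma)+\Delta(\sigma)\ge\mu-7\epsilon h\ln q.$$

If $\Lambda$ were smaller, the labeled vectors would often fall in a sparse set $\Gamma$. We choose inputs that meet directions along which $\Gamma$ is nearly invariant, and this forces $\Gamma$ to be large.

*Proof:* Suppose the bound fails, and put $N=q^{\epsilon h}$. Implied constants may depend on $\epsilon$. Apply Lemma 2 with $k=1$ and $T'=\min\{T,\lfloor q^hN^{-2}\rfloor\}$, and rename $T'$ as $T$. Then

$$1\le e^\Lambda\le2TN^{-5},\qquad T\le q^hN^{-2}.$$

Let $\Gamma\subseteq\mathbb F^T\times\mathbb F^h$ consist of the pairs $(y,x)$ of nonzero vectors with $w(\langle y\rangle,\langle x\rangle)\ge e^{-\Lambda}/N$. Since $\bar w$ has average at most one,

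$$|\Gamma|\le q^{T+1}e^\Lambda N\le q^TTN^{-3}.$$

*Step 1: A chain of subspaces.* Identify a subspace $K\subseteq\mathbb F^T$ with $K\times\{0\}$. Let $\mathsf u_K$ be the uniform distribution on $K$, and let $g_K=1_\Gamma*\mathsf u_K$. Norms and inner products use counting measure. We construct $K_h\supseteq\dots\supseteq K_1$ such that

$$\|g_{K_b\cap K'}-g_{K_b}\|^2\le q^{T+b-1}/N\quad\text{whenever }\operatorname{codim}K'\le N.\tag{7}$$

Start $K_b$ at $K_{b+1}$, where $K_{h+1}=\mathbb F^T$. While some $K'$ violates (7), replace $K_b$ by $K_b\cap K'$. By Pythagoras' theorem, each replacement raises $\|g_{K_b}\|^2$ by more than $q^{T+b-1}/N$. Since $\|g_K\|^2\le|\Gamma|$, stage $b$ has at most $TN^{-2}q^{1-b}$ replacements. Summing over the stages,

$$\operatorname{codim}K_b\le2TN^{-1}q^{1-b}\le Tq^{1-b}/2.$$

We also put $K_0=\{0\}$.

*Step 2: The input.* Draw $\mathbf z_b$ uniformly in $K_b$, independently for $1\le b\le h$, and condition on linear independence. This event has probability at least $1/2$, because $\dim K_1\ge T/2\ge2h$. Let $\mathbf U$ be the span. Then $\dim(\mathbf U\cap K_b)\ge b$.

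Let $m=\lfloor\epsilon h\rfloor$ and let $\mathbf a$ be a uniform $m\times h$ matrix. Put $\mathbf y_i=\sum_b\mathbf a_{ib}\mathbf z_b$ and $\mathbf v_i=(\mathbf y_i,\lambda_{\mathbf U}\mathbf y_i)$. Given $\mathbf U$, the $\mathbf v_i$ are independent and uniform on the graph of $\lambda_{\mathbf U}$.

Row-reduce $\mathbf a$ so that its nonzero rows have their last nonzero entries in distinct positions, forming a set $\mathbf B$. Before the conditioning on independence, these rows produce independent uniform vectors of the spaces $K_b$, $b\in\mathbf B$. The conditioning at most doubles probabilities. Union bounds over the combinations of the rows give $\Pr[b\in\mathbf B]\le q^{m+b-h}$ and $\mathbb E(m-|\mathbf B|)\le q^{m-h}$. Therefore

$$\begin{aligned}mT\ln q-H(\mathbf y_1,\dots,\mathbf y_m\mid\mathbf a)&\le\ln2+\Big(Tq^{m-h}+\sum_bq^{m+b-h}\operatorname{codim}K_b\Big)\ln q\\&\le\ln2+(hq/N)\ln q\le1.\end{aligned}\tag{8}$$

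The same bound holds with one sample in place of $m$. Hence, given $\mathbf y_1\ne0$, the subspace $\mathbf V=\langle\mathbf y_1\rangle$ has divergence at most $2$ from uniform. By (3) and (4), the nonnegative variable

$$\ln\frac{1+\bar w(\mathbf V)}{w(\mathbf V,\lambda_{\mathbf U}\mathbf V)}$$

has mean at most $\Lambda+3$. When it is at most $\Lambda+\ln N$, we have $\mathbf v_1\in\Gamma$. Since $\Lambda+\ln N\le h\ln q$, Markov's inequality gives

$$\Pr[\mathbf v_1\in\Gamma]\ge(1-q^{-h})\frac{\ln N-3}{h\ln q}\ge\frac\epsilon2.\tag{9}$$

*Step 3: Nearly independent samples.* For $i\le\sqrt h$, (8) gives

$$H(\mathbf y_{i+1},\dots,\mathbf y_m\mid\mathbf v_1,\dots,\mathbf v_i)\ge(m-i)T\ln q-ih\ln q-1.$$

By exchangeability and subadditivity,

$$H(\mathbf y_{i+1}\mid\mathbf v_1,\dots,\mathbf v_i)\ge T\ln q-O(\sqrt h\ln q).\tag{10}$$

Thus $\eta_i=H(\mathbf v_{i+1}\mid\mathbf v_1,\dots,\mathbf v_i)$ is nonincreasing and drops by at most $2h\ln q$ on $0\le i\le\sqrt h$. Let $j=1+\lceil3/\epsilon\rceil$. There is an $i\le\sqrt h-j$ with $\eta_i-\eta_{i+j}=O(\sqrt h\ln q)$.

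Put $\boldsymbol\omega=(\mathbf v_1,\dots,\mathbf v_i)$. Let $\nu_\omega$ and $p_\omega$ be the conditional distributions of $\mathbf v_{i+1}$ and $\mathbf y_{i+1}$. The conditional divergence of $(\mathbf v_{i+1},\dots,\mathbf v_{i+j})$ from the product of $j$ copies of $\nu_\omega$ is

$$\sum_{r=0}^{j-1}(\eta_i-\eta_{i+r})=O(\sqrt h\ln q).\tag{11}$$

Let $A=q^{h^{3/4}}$, and define

$$\Omega_\omega=\{(y,x):(p_\omega*\mathsf u_{K_b})(y)\le h^2Aq^{-T}\text{ for }0\le b\le h\}.$$

By (3) and (10), $p_{\boldsymbol\omega}(\mathbf y_{i+1})\le Aq^{-T}$ with probability $1-o(1)$. For each $b$, the ratio $(p_{\boldsymbol\omega}*\mathsf u_{K_b})/p_{\boldsymbol\omega}$ exceeds $h^2$ at $\mathbf y_{i+1}$ with probability at most $h^{-2}$. So $\mathbf v_{i+1}\in\Omega_{\boldsymbol\omega}$ with probability $1-o(1)$. Also, $\mathbf v_{i+1}+\dots+\mathbf v_{i+j}$ has the distribution of $\mathbf v_1$.

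Using (3), (9) and (11), we can therefore fix an $\omega$ given which the following hold together with probability at least $\epsilon/3$:

- all $j$ samples lie in $\Omega_\omega$;
- their sum lies in $\Gamma$;
- their joint probability is at most $A$ times the product of their $\nu_\omega$-probabilities.

Let $\nu$ be the restriction of $\nu_\omega$ to $\Omega_\omega$, without normalization. Its mass lies between $\epsilon/3$ and $1$, and its $j$-fold convolution satisfies

$$\nu^{*j}(\Gamma)\ge\frac\epsilon{3A}.\tag{12}$$

The measure $\nu_\omega*\mathsf u_{K_b}$ is a mixture of uniform distributions on the subspaces $\operatorname{graph}(\lambda_U)+K_b$. Each of these contains $\{0\}\times\lambda_U(U\cap K_b)$, which has at least $q^b$ elements. Hence $(\nu_\omega*\mathsf u_{K_b})(y,x)\le q^{-b}(p_\omega*\mathsf u_{K_b})(y)$. As $p_\omega*\mathsf u_{K_b}$ is constant on cosets of $K_b$, the definition of $\Omega_\omega$ gives, at every point,

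$$\nu*\mathsf u_{K_b}\le h^2Aq^{-T-b},\qquad0\le b\le h.\tag{13}$$

*Step 4: Smoothing.* Fix a nontrivial additive character $\psi$ of $\mathbb F$, and write $\hat\nu(\xi)=\sum_v\nu(v)\psi(\xi\cdot v)$. By (13), the normalized version of $\nu$ has divergence at most $2h\ln q$ from uniform.

Suppose that $d$ linearly independent frequencies satisfy $|\hat\nu(\xi)|\ge N^{-1/3}$. The $d$ values $\xi\cdot v$ are independent under the uniform distribution. Superadditivity of divergence and Pinsker's inequality then give $dN^{-2/3}/2\le2h\ln q$, so $d\le N$. Consequently, some $K'\subseteq\mathbb F^T$ of codimension at most $N$ is orthogonal to all these large frequencies.

Put $\rho_b=\nu^{*j}*\mathsf u_{K'}*\mathsf u_{K_b}$. By Parseval's identity and (13),

$$|\rho_0(\Gamma)-\nu^{*j}(\Gamma)|\le N^{-(j-1)/3}\|\nu\|\,|\Gamma|^{1/2}\le hA^{1/2}q^{-h/2}.$$

The measure $\rho_{b-1}$ is invariant under $K'\cap K_b$, and $\rho_b=\rho_{b-1}*\mathsf u_{K_b}$. Moreover, (13) gives $\|\rho_{b-1}\|^2\le h^2Aq^{-T-b+1}$. So (7) yields

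$$|\rho_{b-1}(\Gamma)-\rho_b(\Gamma)|=|\langle\rho_{b-1},\,g_{K_b\cap K'}-g_{K_b}\rangle|\le h(A/N)^{1/2}.$$

Finally, $\rho_h(\Gamma)\le h^2Aq^{-T-h}|\Gamma|\le h^2AN^{-5}$. Combining these bounds with (12),

$$\frac\epsilon{3A}\le hA^{1/2}q^{-h/2}+h^2(A/N)^{1/2}+h^2AN^{-5}.$$

This is false for large $h$, since $A=q^{o(h)}$ and $N=q^{\epsilon h}$. ∎

### E. A Converse for Short Packets

Theorem 5 is uninformative when $\ln T=o(h\ln q)$. For that range, put

$$k=\lfloor h/20\rfloor,\qquad\ell=q^{h/200},\qquad\tau=q^{-h/10},\qquad\kappa=q^{-h/50}.$$

All implied constants in this subsection are absolute.

*Lemma 4:* The following hold for large $h$.

(a) Let $\mathbf U$ be uniform among the inputs containing a fixed $Z$ with $\dim Z\le3h/5$. Condition on an event of probability at least $\ell^{-7}$. Then $k$ fresh independent uniform vectors of $\mathbf U$ are within distance $\tau$ of uniform on $(\mathbb F^T)^k$. Likewise, a fresh uniform member of $\mathcal P(\mathbf U,k)$ is within $\tau$ of uniform on $\mathcal P(\mathbb F^T,k)$.

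(b) If $\pi,\pi':\mathbb F^T\to\mathbb F^h$ are nonproportional linear surjections and $\mathbf V$ is uniform in $\mathcal P(\mathbb F^T,k)$, then $\Pr[\pi\mathbf V=\pi'\mathbf V]\le\kappa$.

*Proof:* (a) Before conditioning, $2k$ samples are independent modulo $Z$ except with probability at most $q^{-3h/10}$. Given this, they are uniform among all such tuples. The same is true of samples from $\mathbb F^T$, so the two distributions are within $q^{-3h/10}$.

For a set of $k$-tuples, let $d(U)$ be its density in $U^k$ minus its density in $(\mathbb F^T)^k$. Splitting the $2k$ samples into two halves gives $\mathbb E\,d(\mathbf U)^2\le2q^{-3h/10}$. By Cauchy–Schwarz, the conditional mean of $|d(\mathbf U)|$ is at most $(2\ell^7q^{-3h/10})^{1/2}\le\tau/3$. The claim for subspaces follows, since $k$ samples are dependent with probability at most $q^{k-h}\le\tau/3$.

(b) The maps $\pi'-a\pi$, $a\in\mathbb F$, are nonzero, and at most one has rank below $h/2$. So a uniform $\mathbf y$ has $\pi'\mathbf y\in\langle\pi\mathbf y\rangle$ with probability at most $q^{-1}+q^{1-h/2}\le q^{-1/2}$.

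Take $k$ independent uniform vectors. All have this property with probability at most $q^{-k/2}$. If $\mathbf y_i$ does not, then $\pi'\mathbf y_i\in\langle\pi\mathbf y_1,\dots,\pi\mathbf y_k\rangle$ has conditional probability at most $q^{k-h}$. Conditioning on linear independence gives the bound $2(q^{-k/2}+kq^{k-h})\le\kappa$. ∎

The next lemma says that predictable labels come from a short list of global linear maps.

*Lemma 5:* Let $h$ be large, and let $\mathbf U$ be uniform among the inputs containing a fixed $Z$ with $\dim Z\le h/2$. Let $\boldsymbol\lambda:\mathbf U\to\mathbb F^h$ be any random isomorphism, and let $\mathbf V$ be a fresh uniform member of $\mathcal P(\mathbf U,k)$. Suppose that

$$H(\boldsymbol\lambda\mathbf V\mid\mathbf V)\le\eta\ln\ell,\qquad\eta\ge1/\ell.$$

Then there is a set $\Pi$ of at most $3\ell$ pairwise nonproportional linear surjections $\mathbb F^T\to\mathbb F^h$ such that, with probability $1-O(\eta)$, $\boldsymbol\lambda$ is proportional to $\pi|_{\mathbf U}$ for some $\pi\in\Pi$.

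*Proof:* Let $\mathcal L(V)$ be the set of labels with conditional probability at least $1/\ell$ given $V$. Then $|\mathcal L(V)|\le\ell$, and Markov's inequality gives $\Pr[\boldsymbol\lambda\mathbf V\notin\mathcal L(\mathbf V)]\le\eta$.

*Step 1: Lists of maps.* Split a basis of a $2k$-dimensional space $S$ into two $k$-row matrices $Y,Y'$. With $J$ the nilpotent $k\times k$ Jordan block, consider the subspaces

$$\langle Y\rangle,\quad\langle Y'\rangle,\quad\langle Y+Y'\rangle,\quad\langle Y+JY'\rangle,\quad\langle Y+J^{\top}Y'\rangle.$$

An automorphism of $S$ preserving the first three acts on $Y$ and $Y'$ by the same matrix. If it preserves the last two, that matrix commutes with $J$ and $J^\top$, and so is scalar. Thus the five labels determine an injective linear map on $S$ up to a scalar.

For a random basis, each of the five subspaces is uniform in $\mathcal P(S,k)$. Fixing a best basis for each $S$, we get lists $\mathcal M(S)$ of at most $q\ell^5\le\ell^6$ maps. For $\mathbf S$ uniform in $\mathcal P(\mathbf U,2k)$, they contain $\boldsymbol\lambda|_{\mathbf S}$ except with probability $5\eta$.

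A space of dimension $2k+1$ is the sum of two distinct random hyperplanes. In the same way, such spaces get lists of at most $\ell^{12}$ maps, with failure probability at most $10\eta$.

*Step 2: Predicting the label of a vector.* Let $\boldsymbol\omega=(\mathbf S,\boldsymbol\lambda|_{\mathbf S})$, and let $\mathbf y$ be a fresh uniform vector of $\mathbf U$. Except with probability $q^{2k-h}$, the space $\mathbf S'=\mathbf S+\langle\mathbf y\rangle$ has dimension $2k+1$. In that case $\mathbf S'$ is uniform in $\mathcal P(\mathbf U,2k+1)$, and $\mathbf S$ is a uniform hyperplane of it.

Two distinct linear maps on $\mathbf S'$ agree on at most one hyperplane. So $\boldsymbol\lambda|_{\mathbf S'}$ is the only member of $\mathcal M(\mathbf S')$ extending $\boldsymbol\lambda|_{\mathbf S}$, except with probability

$$10\eta+q^{2k-h}+\ell^{12}q^{-2k}=O(\eta).$$

Hence there are functions $f_\omega:\mathbb F^T\to\mathbb F^h$ for which $e_\omega=\Pr[\boldsymbol\lambda\mathbf y\ne f_\omega(\mathbf y)\mid\omega]$ has mean $O(\eta)$.

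*Step 3: Linearity.* Call $\omega=(S,\phi)$ *good* if

$$\Pr[\boldsymbol\lambda|_{\mathbf S}=\phi\mid\mathbf S=S]\ge\ell^{-7},\qquad e_\omega\le0.01,\qquad\Pr[\boldsymbol\lambda\mathbf V\notin\mathcal L(\mathbf V)\mid\omega]\le0.01.$$

The first condition fails with probability at most $5\eta+1/\ell$, by Step 1. The others fail with probability $O(\eta)$, by Markov's inequality.

Fix a good $\omega$. Given $\mathbf S=S$, the input is uniform among those containing $Z+S$, so Lemma 4(a) applies given $\omega$. For fresh $\mathbf y,\mathbf y'\in\mathbf U$, each of $\mathbf y,\mathbf y',\mathbf y+\mathbf y'$ is uniform in $\mathbf U$, and $\boldsymbol\lambda$ is linear. Therefore $f_\omega$ fails additivity on a fraction at most $3e_\omega+\tau$ of all pairs.

Theorem 1 gives an additive map $\pi_\omega$ with $\Pr[\boldsymbol\lambda\mathbf y\ne\pi_\omega\mathbf y\mid\omega]\le7e_\omega+3\tau$. Distinct additive maps on $\mathbf U$ differ on at least half of it, so

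$$\Pr[\boldsymbol\lambda\ne\pi_\omega|_{\mathbf U}\mid\omega]\le14e_\omega+6\tau\le1/5.\tag{14}$$

In particular, $\pi_\omega$ is surjective. The vectors $y$ with $\pi_\omega(ay)=a\pi_\omega(y)$ for all $a\in\mathbb F$ form an additive subgroup. By (14) and Lemma 4(a), its density exceeds $1/2$. Thus $\pi_\omega$ is $\mathbb F$-linear.

*Step 4: Counting.* Call a linear surjection $\pi$ *popular* if $\pi V\in\mathcal L(V)$ for at least half of $\mathcal P(\mathbb F^T,k)$. For good $\omega$, the map $\pi_\omega$ is popular, because $4/5-0.01-\tau>1/2$.

Suppose there were $n=\lceil3\ell\rceil$ pairwise nonproportional popular maps. By Lemma 4(b), their images of a uniform $V$ are distinct except with probability $n^2\kappa$. Counting the images that lie in $\mathcal L(V)$ gives $n/2\le\ell+n^3\kappa<\ell+1$, a contradiction.

Let $\Pi$ contain one popular map from each proportionality class. Averaging the first inequality of (14) over the good $\omega$ completes the proof. ∎

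*Theorem 6:* There are absolute constants $c>0$ and $h_0$ such that, if $h\ge h_0$ and $h<T\le q^{ch}$, every selector satisfies

$$s(\sigma)+\Delta(\sigma)\ge\ln T-2.$$

*Proof:* We may assume $\Lambda\le\ln T$ and $c\le1/200$. Take the maps $\lambda_U$ of Lemma 2. Since $\tau\ln\big(T\binom Tk_q\big)\le\tau hT\ln q=o(1)$, a perturbation of size $\tau$ changes the entropies below by $o(1)$.

Let $\mathbf U$ be uniform among the inputs containing a given $Z$ with $\dim Z\le h/2$. By (5) and Lemma 4(a), $H(\lambda_{\mathbf U}\mathbf V\mid\mathbf V)\le\Lambda+o(1)$. So Lemma 5 applies with $\eta=201c$. Choose $c$ small enough that its failure probability is at most $1/2$.

There is then a surjection $\pi_Z$ such that $\lambda_U$ is proportional to $\pi_Z|_U$ on a family $\mathcal U_Z$ comprising a fraction at least $1/(6\ell)$ of the inputs containing $Z$. In particular, $\pi_Z$ is injective on $Z$.

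Any $\lfloor(T-1)/h\rfloor$ linear maps $\mathbb F^T\to\mathbb F^h$ annihilate a common nonzero vector. Put $n=\lfloor h/2\rfloor\lfloor(T-1)/h\rfloor$, so that $T/6\le n\le T$. For any list of at most $n$ maps, some $Z$ of dimension at most $h/2$ meets every kernel nontrivially. Its map $\pi_Z$ is proportional to no member of the list. We thus obtain $Z_1,\dots,Z_n$ with pairwise nonproportional maps $\pi_1,\dots,\pi_n$.

Now draw $\mathbf i$ uniformly from $\{1,\dots,n\}$ and $\mathbf U$ uniformly from $\mathcal U_{Z_{\mathbf i}}$. By Lemma 4(a), the pair $(\mathbf i,\mathbf V)$ is within $\tau$ of uniform. The label of $\mathbf V$ is $\pi_{\mathbf i}\mathbf V$. By (5) and Lemma 4(b),

$$\Lambda\ge H(\mathbf V,\pi_{\mathbf i}\mathbf V)-\ln\tbinom Tk_q\ge(1-n^2\kappa)\ln n-o(1)\ge\ln T-\ln6-o(1).$$

Since $\ln 6<2$, the theorem follows. ∎

The same lemma explains the term $\ln(1/\theta)$ in Theorem 4.

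*Theorem 7:* If $h\to\infty$ and $s(\sigma)=o(h\ln q)$, then $\Delta(\sigma)\ge\ln(1/\theta)-o(1)$.

*Proof:* We may assume $\Delta(\sigma)\le\ln4$. Let $\mathbf U$ be a uniform input, let $\mathbf R$ be independent and uniform in $\mathcal P(\mathbb F^h,k)$, and let $\mathbf V=\mathbf R\mathbf X$. Given $\mathbf U$ and the selected basis, $\mathbf V$ is uniform in $\mathcal P(\mathbf U,k)$, and its label is $\mathbf R$. Since $I(\mathbf U;\mathbf V\mid\mathbf R)\le C_k+\Delta(\sigma)$,

$$H(\mathbf R\mid\mathbf V)=H(\mathbf V\mid\mathbf R)-C_k\le\Lambda.$$

So Lemma 5 applies with $Z=\{0\}$ and $\eta=o(1)$. Consider the event that exactly one $\pi\in\Pi$ satisfies $\pi\mathbf V=\mathbf R$, and that this $\pi$ is injective on the input. By Lemmas 5 and 4(b), it has probability $p=1-o(1)$.

Replace $\mathbf U$ by $\mathbf U'$, drawn uniformly among the inputs containing $\mathbf V$, given $(\mathbf V,\mathbf R)$. The event then has probability at most $\theta(T-k,h-k)$, as one sees in the quotient by $\mathbf V$. By (1) and data processing,

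$$\begin{aligned}\Delta(\sigma)&\ge\ln\tbinom{T-k}{h-k}_q-H(\mathbf U\mid\mathbf V,\mathbf R)=D(P_{\mathbf U\mathbf V\mathbf R}\,\|\,P_{\mathbf U'\mathbf V\mathbf R})\\&\ge p\ln\frac1{\theta(T-k,h-k)}-H_2(p).\end{aligned}$$

The product formula for $\theta$ shows that $\theta(T-k,h-k)/\theta\to1$. ∎

### F. The Minimum Cost

*Theorem 8:* Fix a tolerance $\delta\ge\ln4$, and let $s^*$ be the infimum of the costs of the selectors with excess at most $\delta$. As $h\to\infty$, uniformly in $q$ and $T>h$,

$$(1-o(1))\min\{\ln T,h\ln q\}\;\le\;s^*\;\le\;\min\{\ln T,h\ln q\}+O(\ln h).$$

If moreover $\ln T=o(h\ln q)$, the least excess attainable at cost $o(h\ln q)$ is $\ln(1/\theta)+o(1)$, and cost $\ln T+O(\ln h)$ attains it.

*Proof:* The upper bound is Theorem 4 with $\epsilon=0.02$. If $T\le q^{ch}$, the lower bound follows from Theorem 6, since $\ln T>\ln h\to\infty$. Otherwise $\mu\ge ch\ln q$, and it follows from Theorem 5, since $\epsilon$ is arbitrary. The last statement combines Theorem 7 with Theorem 4 for $\epsilon=1/h$. ∎

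## IV. Conclusion and Final Comments

We have found how much randomness makes the capacity of an RLCN, seen as a subspace channel, depend on the rank distribution alone within a fixed tolerance of two bits or more. For large $h$, the cost has order $\min\{\ln T,h\ln q\}$ at every packet length. The leading constant is one whenever $\ln T/\ln h\to\infty$. We add three comments:

1. For very long packets, a little randomness has a large effect. Deterministic selectors have excess about $(h^2/4)\ln q$, while $h\ln q+O(\ln h)$ random nats reduce it to two bits.
2. The floor $\ln(1/\theta)$ equals the rate that an identity header loses relative to subspace coding on a full-rank network. It is about $1.79$ bits for $q=2$ and large $h$ and $T-h$. Going below it by a fixed margin costs $\Omega(h\ln q)$ nats for large $h$, even with short packets. We have not determined the exact cost in that regime.
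3. Our converses use the freedom, present in [2], to choose any transfer matrix distribution. A restricted family of networks may need less randomness. The converses of Theorems 5–7 are also asymptotic in $h$, and we have not optimized their constants.

Finally, for short packets the minimum cost lies between $\ln T-O(1)$ and $\ln T+O(\ln h)$. Closing this gap remains open.
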